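# Global Optimality in Hybrid Discrete-Continuous Action Spaces: Tight Dimension-Free Complexity via Mode Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exogenous MDPs in which each action combines one of $M$ discrete modes with a continuous control, and the total cost is convex in the controls once the modes are fixed. Joint replenishment and switched linear-quadratic control have this form. Pathwise gradients scale well empirically on such problems, but the objective is nonconvex, and general methods with global guarantees need exponential effort in the dimension. We show that a differentiable simulator suffices to find a globally $\epsilon$-optimal policy with effort independent of the state and action dimensions, and we determine the order of that effort. For every fixed horizon $T\ge2$, the minimax number of training scenarios is $\Theta(\epsilon^{-2T}\log M)$, and the logarithm of the minimax number of simulator calls is $\Theta(\epsilon^{-2(T-1)}\log M)$. With only discrete or only continuous actions, $\mathrm{poly}(T)/\epsilon^2$ scenarios and a singly exponential number of calls suffice. Combining the two therefore makes the data requirement exponential in the horizon and the simulation requirement doubly exponential. One binary decision is enough to cause this. Finally, we show that polynomial data requirements return for controller classes with convex replay loss and bounded pathwise gradients.

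## 1 Introduction

Differentiable simulation is attractive because it copes with dimension. One backward pass gives the effect of every control coordinate on the cost of a scenario. For convex problems, this leads to global guarantees that do not involve the number of coordinates.

Many problems also contain discrete decisions, such as whether to ship or which operating mode to use. Alvo, Russo, and Kanoria (2026) ask whether the advantages of differentiable simulation survive them. Their Hybrid Policy Optimization (HPO) method combines pathwise (PW) and score-function gradients, and in experiments it scales far better than PPO with the control dimension. Their theory concerns the gradient estimator. It leaves open whether a near-optimal policy can be found at a cost that does not grow with dimension.

Both of their benchmarks are convex once the modes are fixed. This suggests that such problems might be about as hard as their two parts, a convex control problem and a finite-action MDP. We show that independence of dimension does survive, even for global optimality, but that the combination is exponentially harder than either part.

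| Actions | Scenarios | Simulator calls |
|---|---|---|
| Continuous only | $O(T^4/\epsilon^2)$ | $(2T/\epsilon)^{O(T)}$ |
| Discrete only | $O(T^5\log M/\epsilon^2)$ | $(MT/\epsilon)^{O(T)}$ |
| **Hybrid** | $\Theta_T(\epsilon^{-2T}\log M)$ | $\exp\big(\Theta_T(\epsilon^{-2(T-1)}\log M)\big)$ |

*Table 1: Cost of global $\epsilon$-optimality, in the worst case over all dimensions. The subscript $T$ hides factors depending only on the horizon. The first two rows are for comparison, and we do not claim them as new.*

**Main contributions.**

1. **A dimension-free global guarantee.** We construct a finite menu of actions at each history, whose size does not depend on dimension and which contains a near-optimal choice. The construction uses only PW gradients. The learned policy competes with all nonanticipative policies (Theorem 1).

2. **Matching lower bounds.** One binary decision in the last period can act as an integrality constraint on exponentially many coordinates of the first control. This gives lower bounds on data and on simulation that hold for every algorithm (Theorem 2). Under any fixed discount factor, no dimension-free polynomial sample bound exists (Corollary 2).

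3. **A condition that restores polynomial data requirements.** The hard instances need controllers of very high gain. For convex controller classes with bounded PW gradients, polynomially many scenarios suffice to optimize jointly over the class and all discrete policies (Theorem 3).

**Overview of related work.** For multistage mixed-integer programs, Zhang and Sun (2022) give globally convergent cutting-plane methods. Their iteration bound is of order $(2T/\epsilon)^{\dim}$, and they prove lower bounds for those methods. Classical sample bounds also grow with dimension (Shapiro and Nemirovski, 2005).

Dimension-free bounds are known for finite action sets (Kearns, Mansour, and Ng, 2002) and for convex problems (Lan and Zhou, 2021; Zhang and Jaillet, 2025; and, in the deterministic case, Barros et al., 2026). We know of no earlier dimension-free global guarantee for the multistage hybrid class, and of no doubly exponential lower bound for it.

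Our upper bound combines three existing ideas:

- Gradient descent in policy space, evaluated only at the histories needed. This is due to Zhang and Jaillet (2025), who also credit concurrent work of Cetin et al.
- Enumerating the labels of a small sample, as in clustering (Inaba, Katoh, and Imai, 1994; Kumar, Sabharwal, and Sen, 2004) and margin classification (Ben-David and Simon, 2000).
- Sampled lookahead, as in Kearns et al. (2002).

Our lower bound hides information at the words of a binary code, following Feldman (2016). Static lower bounds with many explicit integer variables appear in Basu et al. (2023) and Cheng et al. (2026). The new ingredient is a way to simulate exponentially many such variables with one discrete decision. It is similar in spirit to the spot-checking of long proofs in Babai, Fortnow, and Lund (1991).

**Limited scope.** Our algorithm establishes complexity bounds and is not meant for practical use. The lower bounds are worst-case statements about a class, and do not say that the two benchmarks are themselves this hard. The hard disturbances have long descriptions. The upper and lower constants differ by a factor $T^{O(T)}$.

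The sample bound is tight under the usual second-moment condition on gradients. If gradients are bounded almost surely, the bound on calls remains tight, but we only place the sample exponent between $2T-1$ and $2T$.

## 2 Problem Description

### 2.1 Exogenous MDPs that are convex given the modes

The initial state $s_0$ is fixed. In period $t=0,\dots,T-1$, the decision-maker chooses $a_t=(x_t,b_t)$. The mode $x_t$ lies in a set $\mathcal X$ of size $M$, and the control $b_t$ lies in $\mathcal B_t^{x_t}\subset\mathbb R^p$. A disturbance $\xi_t\sim P_t$ then occurs, the cost is $c_t(s_t,a_t,\xi_t)$, and $s_{t+1}=f_t(s_t,a_t,\xi_t)$.

Disturbances are independent across periods and take values in standard Borel spaces. A *scenario* is $\xi=(\xi_0,\dots,\xi_{T-1})$, with law $P$. We write $C(x,b,\xi)$ for the total cost of the sequences $x,b$ on scenario $\xi$. All maps are Borel measurable.

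A *policy* maps each *history* $\xi_{<t}=(\xi_0,\dots,\xi_{t-1})$ to a feasible action. This includes state feedback. Conversely, the history can be appended to the state, since no bound below involves the state dimension. Let $J(\pi)$ be the expected total cost of $\pi$, and let $J^*=\inf_\pi J(\pi)$.

**Assumption 1 (Convexity given the modes).**

1. Each $\mathcal B_t^x$ is a nonempty closed convex subset of the Euclidean unit ball.
2. For every $x$ and $\xi$, the map $b\mapsto C(x,b,\xi)$ is convex, with a subgradient $g(x,b,\xi)=(g_0,\dots,g_{T-1})$.
3. There is a function $G$ with $\mathbb E\,G(\xi)^2\le1$ such that $|C|\le T\,G(\xi)$ and $\|g_t\|\le G(\xi)$ for all feasible actions and all $t$.

The unit constants only fix a scale. Convexity holds whenever the dynamics are affine and the costs are convex in $(s,b)$ for each mode and disturbance.

**Example 1 (Joint replenishment).** There are $p$ products, orders lie in $[0,B]^p$, holding and backlog costs are linear, and each shipment has a fixed cost $O(p)$. Measure cost per product. The action set has radius $B\sqrt p$, and each gradient block has norm $O(T/\sqrt p)$. If initial stocks and second moments of demand are bounded per product, Assumption 1 holds after a rescaling of cost that does not depend on $p$.

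**Example 2 (Switched LQR).** Here $s_{t+1}=A_{x_t}s_t+B_{x_t}b_t+W_t$, with convex quadratic costs and controls restricted to a ball. The required rescaling depends on $T$, the radius, the operator norms, $\|s_0\|$, and $\mathbb E\|W_t\|^4$. It does not otherwise depend on dimension.

### 2.2 Learners and their resources

A learner knows the action sets but not $P$. It uses two resources.

- A **training scenario** is an independent draw from $P$.
- A **simulator call** takes any feasible $(x,b)$ and any $\xi$, and returns $C(x,b,\xi)$ and $g(x,b,\xi)$. This is one rollout followed by one backward pass.

The learned policy $\hat\pi$ may use the simulator when it acts. We count all calls made during training and during one episode. A learner is *$\epsilon$-optimal* if $\mathbb E J(\hat\pi)\le J^*+\epsilon$ on every instance satisfying Assumption 1. Logarithms are natural unless marked.

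## 3 Policy construction and global guarantee

**Descent with replayed modes.** Suppose for now that we knew the discrete part $x^\circ$ of a good policy, as a function of the history. Changing the controls would then change no mode. The cross term of Alvo et al., which accounts for such changes, would be identically zero, and the remaining problem would be convex.

Draw scenarios $\zeta^1,\dots,\zeta^N$. For a history $h$ of length $t$, let $h\oplus\zeta^k=(h,\zeta^k_t,\dots,\zeta^k_{T-1})$. Let $\Pi_t^x$ be the projection onto $\mathcal B_t^x$, and let $\eta=N^{-1/2}$. Starting from $b_t^1(h)=\Pi_t^{x_t^\circ(h)}(0)$, define

$$
b_t^{k+1}(h)=\Pi_t^{x_t^\circ(h)}\Big(b_t^k(h)-\eta\,g_t\big(x^\circ(\omega),b^k(\omega),\omega\big)\Big),\qquad \omega=h\oplus\zeta^k. \tag{1}
$$

Here $x^\circ(\omega)$ and $b^k(\omega)$ are the sequences these policies produce along $\omega$. Set $\bar b=N^{-1}\sum_{k=1}^N b^k$.

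**Removing knowledge of the modes.** Computing $\bar b_t(h)$ consults $x^\circ$ at no more than $4N^{T-1}$ histories, whatever the dimension. We can therefore try every assignment of modes to those histories. Each assignment produces one action, and we call the resulting list the *menu* at $h$.

**Lemma 1 (Short menus).** *Let Assumption 1 hold and let $N\ge2$. From $\zeta^1,\dots,\zeta^N$ one can construct, at every history, a menu of at most $M^{4N^{T-1}}$ feasible actions, using at most $4N^T$ calls per entry. For every policy $\pi^\circ$ there is a policy $\bar\pi$, depending on $\zeta^1,\dots,\zeta^N$, that plays only menu actions and satisfies*

$$\mathbb E J(\bar\pi)\le J(\pi^\circ)+T/\sqrt N.$$

**Choosing from the menus.** It remains to solve a problem with finitely many actions. Index the period-$t$ menu by $i_t\in\{1,\dots,K_t\}$. We allow its entries to depend on the history and on earlier indices. Fix $\Lambda\ge\log(2\prod_tK_t)$, draw $n$ fresh scenarios $\xi^1,\dots,\xi^n$, and put $R=T\sqrt{n/\Lambda}$.

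Let $W_T(i_{<T},\xi)$ be the total cost of the indexed actions on $\xi$, clipped to $[-R,R]$. Define backward in time

$$
Q_t(i_{\le t},\xi_{<t})=\frac1n\sum_{j=1}^nW_{t+1}\big(i_{\le t},(\xi_{<t},\xi_t^j)\big),\qquad W_t(i_{<t},\xi_{<t})=\min_{i_t}Q_t(i_{\le t},\xi_{<t}). \tag{2}
$$

The policy $\hat\pi$ plays the smallest minimizing index.

**Lemma 2 (Learning from menus).** *Suppose the menus are fixed, $|C|\le TG$ for all menu choices, and $\mathbb EG^2\le1$. Then every fixed policy $\pi$ that plays menu actions satisfies*

$$\mathbb EJ(\hat\pi)\le J(\pi)+5T^2\sqrt{\Lambda/n}.$$

In low dimension, a net of the action sets is a shorter menu. Using the better of the two gives our first main result.

**Theorem 1 (Dimension-free global optimality).** *Let $\epsilon\in(0,1]$ and $N=\lceil4T^2/\epsilon^2\rceil$, and set*

$$D_+=\min\big\{4N^{T-1}\log M,\ \ \log M+p\log(1+4T/\epsilon)\big\}.$$

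*There is an $\epsilon$-optimal learner that uses at most*

$$N+\big\lceil100\,T^4(1+TD_+)/\epsilon^2\big\rceil\ \text{ scenarios}\qquad\text{and}\qquad \exp\big(O(TD_++T\log(2T/\epsilon))\big)\ \text{ calls}.$$

*The implied constant is absolute.*

The first two rows of Table 1 are the cases $M=1$ and $p=0$. The proofs are in Appendix A.

## 4 One discrete decision makes the problem exponentially harder

The term $N^{T-1}$ comes from enumerating modes on a tree, which may look wasteful. It cannot be avoided.

Let the first control be a long vector with coordinates in an interval. In each period, the environment selects one of about $\epsilon^{-2}$ blocks of the current control at random. The decision-maker is charged for failing to copy that block, suitably rescaled, into the next control. After $T-1$ rounds one coordinate remains. A final binary decision names an endpoint of the interval, and the distance to that endpoint is charged.

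Every charge is convex given the mode. Yet the optimal expected charge is proportional to the distance from the first control to the nearest vertex of a cube of dimension about $\epsilon^{-2(T-1)}$. A convex first-period cost can then favor one hidden vertex among exponentially many.

**Theorem 2 (Lower bounds).** *Let $T\ge2$, $M\ge2$, $p\ge32$, and $0<\epsilon\le2^{-13}$. Set*

$$D_-=\min\big\{p,\ (2^{11}\epsilon)^{-2(T-1)}\log_2M\big\}.$$

1. *Every $\epsilon$-optimal learner needs at least $2^{-23}D_-/\epsilon^2$ scenarios, even if it knows the dynamics and costs and has unlimited computation. On the subclass with $G\equiv1$, it needs at least $2^{-15}D_-/\epsilon$.*
2. *Every $\epsilon$-optimal learner needs at least $\exp(D_-/32)$ calls, even if $G\equiv1$ and it knows $P$, the dynamics, and all costs after period $0$.*

*In the hard instances the dynamics are linear in the control, and only the mode chosen in the last period has any effect.*

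The proof is in Appendix B. Part 2 covers HPO with or without its cross term, as well as any other use of the simulator. Combining the two theorems gives the last row of Table 1.

**Corollary 1 (Minimax complexity).** *Fix $T\ge2$, and let $M\ge2$ and $\epsilon\le2^{-13}$. In the worst case over dimensions, the minimax number of scenarios is $\Theta_T(\epsilon^{-2T}\log M)$. The logarithm of the minimax number of calls is $\Theta_T(\epsilon^{-2(T-1)}\log M)$. One learner attains both.*

The bounds also describe finite dimension. For $M=2$ and fixed $T$, put $D=\min\{p,\epsilon^{-2(T-1)}\}$. Up to factors of $\log(1/\epsilon)$, the number of scenarios is $D/\epsilon^2$ and the logarithm of the number of calls is $D$. Thus the curse of dimensionality is present up to dimension $\epsilon^{-2(T-1)}$, and stops there.

At the constant accuracy $\epsilon=2^{-13}$ with $M=2$, we have $D_-=\min\{p,16^{T-1}\}$. A horizon logarithmic in $p$ already forces $e^{p/32}$ calls.

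Discounting does not restore a polynomial rate. Consider infinite-horizon problems with independent disturbances and $|c_t|\le1$, in which every truncation $\sum_{t<T}\gamma^tc_t$ satisfies Assumption 1 with $G\equiv1$.

**Corollary 2 (Discounted problems).** *Fix $\gamma\in(0,1)$ and $M\ge2$. As $\epsilon\to0$, the minimax number $n(\epsilon)$ of scenarios, in the worst case over dimensions, satisfies*

$$\Big(\tfrac12-o(1)\Big)\frac{\log^2(1/\epsilon)}{\log(1/\gamma)}\ \le\ \log n(\epsilon)\ \le\ \big(2+o(1)\big)\frac{\log^2(1/\epsilon)}{\log(1/\gamma)}.$$

*With only discrete or only continuous actions, $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ scenarios suffice.*

## 5 The data requirement is polynomial for convex controller classes with bounded gradients

The optimal controller in the hard instances magnifies its input by about $1/\epsilon$ in each period. Alvo et al. exclude such behavior by assuming that PW gradients with respect to the controller's parameters are bounded. We now show that a bound of this kind, together with convexity, removes the exponential growth in data.

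Let $\mathcal K$ be a nonempty closed convex subset of a Euclidean unit ball of any dimension. For $\kappa\in\mathcal K$, a controller plays a feasible control $b_t=\mu_t(\kappa;x_{0:t},\xi_{<t})$. Define the *replay loss*

$$L(\kappa;x,\xi)=C\big(x,\mu(\kappa;x,\xi),\xi\big).$$

**Assumption 2 (Convex replay loss).** For every $x$ and $\xi$, the function $L(\cdot;x,\xi)$ is convex, and the simulator supplies a subgradient of norm at most $\Gamma G(\xi)$. Moreover, $|L|\le TG(\xi)$, $\mathbb EG^2\le1$, and $\Gamma\ge1$.

For example, consider joint replenishment started from empty stock, with a controller that orders up to a vector $\kappa\ge0$ whenever it ships. Given the modes, inventories are affine in $\kappa$, so the replay loss is convex.

**Theorem 3 (Polynomial sample complexity).** *Let Assumption 2 hold, with $M\ge2$ and $\epsilon\in(0,1]$. There is a learner using $O(T^5\Gamma^2\log M/\epsilon^4)$ scenarios such that*

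$$\mathbb EJ(\hat\pi)\le\inf_{\kappa\in\mathcal K}\ \inf_{x^\circ}\ \mathbb E\,L\big(\kappa;x^\circ(\xi),\xi\big)+\epsilon.$$

*The inner infimum is over all nonanticipative discrete policies.*

The joint objective is still nonconvex, and no smoothness is required of the discrete policy. The bound depends on neither the dimensions nor the number of parameters.

## 6 Conclusion

For hybrid problems that are convex given the modes, PW gradients give global optimality at a cost independent of dimension. That cost is exponentially larger than for either type of action alone, in both data and simulation, and we have determined its order for every fixed horizon. In the hard instances, the difficulty comes from high-gain continuous feedback that precedes a discrete decision. Two questions remain: the exact sample exponent under almost surely bounded gradients, and which natural subclasses allow polynomial simulation as well as polynomial data.

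---

**Organization of the appendix.** Appendix A proves the two lemmas and Theorems 1 and 3. Appendix B builds the hard instances and proves Theorem 2 and the corollaries.

## A Upper bounds

### A.1 Proof of Lemma 1

**Convergence of (1).** Fix $\pi^\circ=(x^\circ,b^\circ)$. Let $\xi\sim P$ be independent of $\zeta^1,\dots,\zeta^N$, and set

$$\Delta_t^k=\mathbb E\big\|b_t^k(\xi_{<t})-b_t^\circ(\xi_{<t})\big\|^2.$$

The control $b_t^\circ(h)$ belongs to the set onto which (1) projects. Projections are nonexpansive, so $\Delta_t^1\le1$. For the same reason, with $\omega=\xi_{<t}\oplus\zeta^k$,

$$\Delta_t^{k+1}\le\Delta_t^k-2\eta\,\mathbb E\big\langle g_t(x^\circ(\omega),b^k(\omega),\omega),\ b_t^k(\omega_{<t})-b_t^\circ(\omega_{<t})\big\rangle+\eta^2\,\mathbb EG(\omega)^2.$$

The policy $b^k$ depends only on $\zeta^1,\dots,\zeta^{k-1}$. Given these, $\omega$ has law $P$, because the periods are independent. We may therefore replace $\omega$ by $\xi$ in both expectations. Summing over $t$ and applying the subgradient inequality gives

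$$2\eta\,\mathbb E\big[J(x^\circ,b^k)-J(\pi^\circ)\big]\le\sum_t(\Delta_t^k-\Delta_t^{k+1})+T\eta^2.$$

Average over $k=1,\dots,N$. The policy $\bar\pi=(x^\circ,\bar b)$ is feasible, and convexity yields

$$\mathbb EJ(\bar\pi)-J(\pi^\circ)\le\frac{T}{2\eta N}+\frac{T\eta}2=\frac T{\sqrt N}.$$

**The tree of consulted histories.** Fix $h=\xi_{<t}$. Define a tree whose nodes are the tuples $(r;k_r,\dots,k_{s-1})$ with $0\le r\le t$, $r\le s\le T-1$, and each $k_j\in\{1,\dots,N\}$. Such a node has depth $s$ and represents the history

$$(\xi_0,\dots,\xi_{r-1},\zeta_r^{k_r},\dots,\zeta_{s-1}^{k_{s-1}}).$$

Its parent is obtained by deleting the last index. A node with no indices and $r\ge1$ has parent $(r-1;\,)$. The node $(t;\,)$ represents $h$. Since $N\ge2$, the number of nodes is

$$\sum_{r=0}^t\ \sum_{j=0}^{T-1-r}N^j\le\sum_{r=0}^t2N^{T-1-r}\le4N^{T-1}.$$

For each node $v$ and index $k$, take the path from the root to $v$ and continue it to depth $T-1$ by repeatedly appending $k$. The nodes on this path represent exactly the $T$ histories of the scenario $v\oplus\zeta^k$. Hence the update (1) at a node uses only modes and controls at nodes of the tree.

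**The menu.** For each labeling $\lambda$ of the nodes by modes, run (1) on the tree with $\lambda$ in place of $x^\circ$. This takes one call per node per iteration, so at most $4N^T$ calls. The menu entry for $\lambda$ consists of the label and the average control at the node $(t;\,)$. It is feasible, and there are at most $M^{4N^{T-1}}$ entries.

The menu does not depend on $\pi^\circ$. Consider the labeling that gives each node the mode $x^\circ$ selects at the history it represents. By induction on $k$, the control computed at each node is the value of $b^k$ at that history. The corresponding entry is therefore $\bar\pi_t(h)$. ∎

### A.2 Proof of Lemma 2

We use the following consequence of Bernstein's inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 2.10 and Corollary 2.6). Suppose $\varphi_1,\dots,\varphi_K$ satisfy $|\varphi_i|\le R$ and $\int\varphi_i^2\,d\nu\le\sigma^2$. If $\hat\nu$ is the empirical law of $n$ independent draws from $\nu$, then

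$$\mathbb E\max_i\Big|\int\varphi_i\,d(\hat\nu-\nu)\Big|\le\sigma\sqrt{\frac{2\log(2K)}n}+\frac{2R\log(2K)}{3n}. \tag{3}$$

**Bellman residuals.** Let $\hat P_t$ be the empirical law of $\xi_t^1,\dots,\xi_t^n$, and define

$$e_t(\xi_{<t})=\max_{i_{\le t}}\Big|\int W_{t+1}(i_{\le t},\xi_{\le t})\,(\hat P_t-P_t)(d\xi_t)\Big|.$$

The function $W_{t+1}$ depends only on data from periods after $t$. Those data are independent of $\hat P_t$. Backward induction in (2) gives $|W_{t+1}|\le R$ and

$$|W_{t+1}(i_{\le t},\xi_{\le t})|\le H_t(\xi_{\le t}):=T\int G(\xi)\prod_{s>t}\hat P_s(d\xi_s).$$

The empirical laws of different periods are independent, and $\hat P_s$ has mean $P_s$. By Jensen's inequality, $\mathbb EH_t(\xi_{\le t})^2\le T^2$ for a fresh scenario $\xi$.

Apply (3) conditionally on $\xi_{<t}$ and the later data, with $\sigma^2=\int H_t^2\,dP_t$. Taking expectations gives

$$\mathbb Ee_t(\xi_{<t})\le T\sqrt{2\Lambda/n}+2R\Lambda/(3n). \tag{4}$$

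**Telescoping.** Fix the data and run any menu policy on the fresh scenario. Given $\xi_{<t}$, the conditional mean of $W_{t+1}$ is within $e_t(\xi_{<t})$ of the value of $Q_t$ at the chosen index. That value is at least $W_t$, with equality for $\hat\pi$.

Write $J^R$ for the expected clipped cost. Summing over $t$ gives

$$J^R(\hat\pi)\le W_0+\sum_t\mathbb E_\xi e_t,\qquad J^R(\pi)\ge W_0-\sum_t\mathbb E_\xi e_t.$$

Since $(|C|-R)_+\le C^2/(4R)$, every menu policy satisfies $|J-J^R|\le T^2/(4R)$. Combining these bounds with (4) and $R=T\sqrt{n/\Lambda}$,

$$\mathbb EJ(\hat\pi)-J(\pi)\le2T\Big(T\sqrt{\frac{2\Lambda}n}+\frac{2R\Lambda}{3n}\Big)+\frac{T^2}{2R}\le5T^2\sqrt{\frac\Lambda n}.\qquad∎$$

### A.3 Proof of Theorem 1

If the first term attains the minimum defining $D_+$, use the menus of Lemma 1. Their expected loss against any policy is at most $T/\sqrt N\le\epsilon/2$.

Otherwise, list each mode together with an $\epsilon/(2T)$-net of its control set. By the volume bound, each net can be chosen with at most $(1+4T/\epsilon)^p$ points. Rounding the controls of any policy to these nets changes its cost on $\xi$ by at most $\epsilon G(\xi)/2$. The expected loss is again at most $\epsilon/2$.

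In both cases each menu has at most $K=e^{D_+}$ entries. Apply Lemma 2, conditionally on the menus, with $\Lambda=1+TD_+$ and $n=\lceil100T^4\Lambda/\epsilon^2\rceil$. This adds at most $\epsilon/2$. Thus $\mathbb EJ(\hat\pi)\le J(\pi^\circ)+\epsilon$ for every $\pi^\circ$, and we take the infimum.

To choose one action, recursion (2) evaluates at most $(Kn)^T$ total costs. It needs menus at no more than $Tn^{T-1}$ histories, and each menu costs at most $4KN^T$ calls. One episode therefore uses at most

$$T\big[(Kn)^T+4TKn^{T-1}N^T\big]=\exp\big(O(TD_++T\log(2T/\epsilon))\big)$$

calls. ∎

### A.4 Proof of Theorem 3

Draw $N=\lceil4\Gamma^2/\epsilon^2\rceil$ scenarios $\zeta^k$. For each of the $M^{TN}$ choices of mode sequences $x^1,\dots,x^N$, run projected subgradient descent on $\mathcal K$. Start at the projection of $0$, use step size $1/(\Gamma\sqrt N)$, and use the loss $L(\cdot;x^k,\zeta^k)$ at step $k$. Record the average of the first $N$ iterates.

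Fix a comparator $(\kappa^\circ,x^\circ)$. One run has $x^k=x^\circ(\zeta^k)$ for every $k$. That run is stochastic subgradient descent on the convex function

$$\Phi(\kappa)=\mathbb E\,L\big(\kappa;x^\circ(\xi),\xi\big).$$

The calculation in Appendix A.1, with a single block, shows that its average satisfies

$$\mathbb E\Phi(\bar\kappa)\le\Phi(\kappa^\circ)+\Gamma/\sqrt N\le\Phi(\kappa^\circ)+\epsilon/2.$$

Let the period-$0$ index select a recorded parameter and a mode. Let each later index select a mode, with controls supplied by $\mu$. Then $(\bar\kappa,x^\circ)$ is a menu policy. Lemma 2 applies with $\Lambda=1+T(N+1)\log M$, and $n=\lceil100T^4\Lambda/\epsilon^2\rceil$ further scenarios add at most $\epsilon/2$. The total number of scenarios is $O(T^5\Gamma^2\log M/\epsilon^4)$. ∎

## B Lower bounds

### B.1 The hard instances

In this appendix, inner products and the norms $|\cdot|_1$, $|\cdot|_2$ are averaged over coordinates. For $y,y'\in\mathbb R^k$,

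$$\langle y,y'\rangle=\frac1k\sum_iy_iy_i',\qquad|y|_1=\frac1k\sum_i|y_i|,\qquad|y|_2^2=\langle y,y\rangle.$$

In particular $|y|_1\le|y|_2$. We keep $\|\cdot\|$ for the ordinary Euclidean norm.

**Parameters.** Let $\rho=2^7\epsilon$. Let $N_0$, $\ell$, and $p_0$ be the largest powers of two not exceeding $(2^{10}\epsilon)^{-2}$, $\log_2M$, and $p$, respectively. Put

$$d=\min\{p_0,\ \ell N_0^{T-1}\},\qquad d_t=\max\{d/N_0^t,\ 1\}.$$

The hypotheses of Theorem 2 give

$$\rho\le2^{-6},\qquad\rho\sqrt{N_0}\le1/8,\qquad d\ge32,\qquad d\ge D_-/2.$$

Each ratio $d_t/d_{t+1}$ is an integer at most $N_0$, and $d_{T-1}\le\ell$. We may therefore fix a surjection $\sigma:\mathcal X\to\{\pm1\}^{d_{T-1}}$.

**The copying chain.** In every mode, the period-$t$ control is $b_t=z_t/\sqrt{d_t}$ with $z_t\in[-1,1]^{d_t}$, padded with zeros to length $p$. Thus $\|b_t\|=|z_t|_2\le1$.

For $t\le T-2$, split $z_t$ into $d_t/d_{t+1}$ equal blocks. The disturbance $\xi_t$ contains a uniformly random block index, and $s_{t+1}$ is the selected block of $z_t$. The total cost is

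$$C=c_0(z_0,\xi_0)+\rho\sum_{t=1}^{T-1}|s_t-z_t|_1+\rho\,|z_{T-1}-\sigma(x_{T-1})|_1. \tag{5}$$

The terms after $c_0$ are convex given $x_{T-1}$, and their sum is at most $2\rho T\le T/4$. Selecting a block increases $|\cdot|_2$ by a factor of at most $\sqrt{N_0}$. Hence these terms are Lipschitz in each $b_t$ with constant at most $\rho\sqrt{N_0}+2\rho\le1/4$. We use the same subgradient for them in all instances.

**Lemma 3 (The chain penalizes non-integrality).** *Let $\psi(z)=1-|z|_1$. Among policies whose first control is $z_0=z$, the minimum expected cost is*

$$F(z)=\mathbb Ec_0(z,\xi_0)+\rho\,\psi(z).$$

*Proof.* On a cube, $\psi$ is the $|\cdot|_1$-distance to the nearest vertex. It is therefore $1$-Lipschitz for that norm. The block index in $\xi_{t-1}$ is uniform and independent of $z_{t-1}$, so $\mathbb E\psi(s_t)=\mathbb E\psi(z_{t-1})$. It follows that

$$\mathbb E\psi(z_{t-1})\le\mathbb E\psi(z_t)+\mathbb E|s_t-z_t|_1.$$

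Also $\psi(z_{T-1})\le|z_{T-1}-\sigma(x_{T-1})|_1$. Summing these inequalities gives the lower bound. Equality holds for the policy that sets $z_t=s_t$ for $t\ge1$ and finally chooses a nearest vertex. ∎

**Hiding a vertex.** Let $\mathcal U\subset\{\pm1\}^d$ be a maximal set with $\langle u,v\rangle\le1/2$ for all distinct $u,v\in\mathcal U$. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the vertices have inner product above $1/2$ with any given vertex. Maximality then gives $|\mathcal U|\ge e^{d/8}$.

For $u\in\mathcal U$, define

$$\mathcal R_u=\{z\in[-1,1]^d:\langle u,z\rangle>3/4\},\qquad\beta_u(z)=\tfrac12\big(\langle u,z\rangle-\tfrac34\big)_+^2.$$

The regions $\mathcal R_u$ are disjoint. Indeed, a point $z$ in both $\mathcal R_u$ and $\mathcal R_v$ would give

$$\tfrac32<\langle u+v,z\rangle\le|u+v|_1=1+\langle u,v\rangle\le\tfrac32.$$

On the cube, $0\le\beta_u\le\beta_u(u)=1/32$. Both $\beta_u$ and its gradient vanish outside $\mathcal R_u$.

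For $S\subseteq\mathcal U$, let

$$h_S(z)=\tfrac12|z|_2^2-\sum_{u\in S}\beta_u(z).$$

This function is continuously differentiable, and at most one $\beta_u$ is nonzero at any point of the cube. Along a segment in the cube with direction $w$, its second derivative equals $|w|_2^2$ or $|w|_2^2-\langle u,w\rangle^2$, except at finitely many points. Both values are nonnegative, so $h_S$ is convex on the cube.

We also have $0\le h_S\le1/2$. Its gradient with respect to $b_0$ is either $b_0$ or $b_0-\tau u/\sqrt d$, where $\tau=\langle u,z\rangle-3/4>0$. In the second case the squared norm is

$$\|b_0\|^2-2\tau\langle u,z\rangle+\tau^2\le\|b_0\|^2.$$

The gradient therefore has norm at most $1$.

In each instance below, the mean first-period cost has the form

$$\mathbb Ec_0(z,\xi_0)=\rho\Big(\tfrac12|z|_2^2-\sum_vw_v\beta_v(z)\Big)$$

for some weights $w_v\in[0,1]$. Lemma 3 then gives

$$F(z)=\rho\Big(\frac12+\frac1{2d}\sum_{i=1}^d(1-|z_i|)^2-\sum_{v\in\mathcal U}w_v\beta_v(z)\Big). \tag{6}$$

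### B.2 Proof of Theorem 2

**Part 1: scenarios.** Fix $q\in(0,1]$. Besides its block index, $\xi_0$ contains an independent pair $(Y,S)$ with $Y\sim\mathrm{Bernoulli}(q)$. If $Y=0$, then $S=\varnothing$. If $Y=1$, the law of $S$ depends on the instance:

- Under the reference law $P^\varnothing$, each word of $\mathcal U$ belongs to $S$ independently with probability $1/2$.
- Under $P^u$, the word $u$ always belongs to $S$, and the other words behave as under $P^\varnothing$.

All these instances share the cost $c_0(z,\xi_0)=(\rho/q)\,Y\,h_S(z)$. The bounds in Assumption 1 hold with $G=1/4+(\rho/q)Y$. We use two values of $q$:

- If $q=4\rho^2=2^{16}\epsilon^2$, then $\mathbb EG^2\le1/8+2\rho^2/q<1$.
- If $q=2\rho=2^8\epsilon$, then $G\le3/4$, so we may take $G\equiv1$.

Under $P^u$, formula (6) holds with $w_u=1$ and $w_v=1/2$ for $v\ne u$. Therefore

$$F(u)=\rho\big(\tfrac12-\tfrac1{32}\big),\qquad F(z)\ge\rho\big(\tfrac12-\tfrac1{64}\big)\quad\text{for }z\notin\mathcal R_u.$$

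The gap is $\rho/64=2\epsilon$. So the first control $\hat z$ of an $\epsilon$-optimal learner lies in $\mathcal R_u$ with probability at least $1/2$ under $P^u$.

Suppose the learner uses $n$ scenarios, and let $Z$ count those with $Y=1$. The likelihood ratio of the data under $P^u$ relative to $P^\varnothing$ is at most $2^Z$. Markov's inequality gives $\Pr(Z>4nq)\le1/4$. Hence

$$\tfrac12\le P^u(\hat z\in\mathcal R_u)\le\tfrac14+2^{4nq}\,P^\varnothing(\hat z\in\mathcal R_u).$$

Average over $u$. Since the regions are disjoint, we obtain $2^{4nq}\ge|\mathcal U|/4$. Using $d\ge32$,

$$4nq\log2\ge d/8-\log4\ge d/16,\qquad\text{so}\qquad n\ge\frac d{45q}.$$

Substituting the two values of $q$ and using $d\ge D_-/2$ proves both claims.

**Part 2: calls.** Now the disturbances contain only the block indices, and their law is known. Instance $u$ has the deterministic cost $c_0=\rho h_{\{u\}}$. The reference instance has $c_0=\rho h_\varnothing$. All satisfy Assumption 1 with $G\equiv1$.

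For instance $u$, formula (6) holds with $w_u=1$ and all other weights zero. Every first control outside $\mathcal R_u$ is worse than $u$ by at least $\rho/32=4\epsilon$. An $\epsilon$-optimal learner must therefore play in $\mathcal R_u$ with probability at least $3/4$.

Suppose the learner makes at most $Q$ calls. Fix its randomness and training scenarios, and run it on the reference instance until it plays its first action. The period-$0$ controls in its calls, together with the control it plays, meet at most $Q+1$ of the regions.

If they miss $\mathcal R_u$, every answer it received is also the answer on instance $u$. Its run on that instance is then identical, and it plays outside $\mathcal R_u$. Averaging over $u$ and the randomness gives $3/4\le(Q+1)/|\mathcal U|$. Since $d\ge32$,

$$Q\ge\tfrac34e^{d/8}-1\ge e^{d/16}\ge e^{D_-/32}.\qquad∎$$

### B.3 Proofs of the corollaries

**Corollary 1.** In Theorem 1, use $D_+\le4(5T^2/\epsilon^2)^{T-1}\log M$. For $T\ge2$, this bound dominates $\log(2T/\epsilon)$ up to a constant. In Theorem 2, choose $p$ large enough that the second term defines $D_-$. ∎

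**Corollary 2, upper bounds.** Take

$$T=\Big\lceil\frac{\log\big(4/((1-\gamma)\epsilon)\big)}{\log(1/\gamma)}\Big\rceil.$$

Discounted costs from period $T$ onward total at most $\epsilon/4$ in absolute value. Apply Theorem 1 to the truncated problem with accuracy $\epsilon/2$, and act arbitrarily afterward. The resulting policy is $\epsilon$-optimal.

The logarithm of the number of scenarios is at most $(2+o(1))\,T\log(1/\epsilon)$, which is the stated bound. If $M=1$ or $p=0$, the number of scenarios is $O(T^5/\epsilon^2)$ for fixed $M$.

**Corollary 2, lower bound.** Take

$$T=\Big\lfloor\frac{\log(1/\epsilon)}{2\log(1/\gamma)}\Big\rfloor,\qquad\epsilon'=\epsilon\gamma^{-T}\le\sqrt\epsilon.$$

For small $\epsilon$, use the instances with $G\equiv1$ from Part 1 of Theorem 2, with horizon $T$, accuracy $\epsilon'$, and $p$ sufficiently large. Multiply the period-$t$ cost by $\gamma^{T-t}$, and set all costs from period $T$ onward to zero.

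Each period's cost is at most $1$ in absolute value. Each discounted truncation is $\gamma^T$ times a partial sum of the terms in (5), so it satisfies Assumption 1 with $G\equiv1$. The discounted objective is exactly $\gamma^T$ times the original objective. An $\epsilon$-optimal learner is therefore $\epsilon'$-optimal on the original instances, and

$$\log n(\epsilon)\ge2(T-1)\log\frac1{2^{11}\sqrt\epsilon}-O(1)=\Big(\tfrac12-o(1)\Big)\frac{\log^2(1/\epsilon)}{\log(1/\gamma)}.\qquad∎$$
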